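# Online KL Control with a Log-Linear Optimal Value Function: Polylogarithmic Regret when the Optimal Policy Terminates or Mixes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online control of a Markov decision problem with unknown stochastic transitions and costs, where the controller also pays the Kullback–Leibler (KL) divergence from a passive policy. Our only representational assumption is that the optimal action-value function is log-linear: $e^{-Q^*}$ is an unknown linear combination of $d$ known features. We give algorithms whose regret is polylogarithmic in the number of steps $T$ in two settings: total cost, given a bound $M$ on the optimal policy's expected termination time, and average cost on a single trajectory, given a bound $M$ on its mixing time. The regret is polynomial in $d$, in $M$, and in a known bound on the costs, the values and the logarithm of the weight norm. Neither the regret nor the running time depends on the number of states, although the actions at each visited state are enumerated. No simulator, coverage condition or Bellman completeness is used. Without mixing we obtain $\widetilde O(\sqrt T)$ regret, in a form that tolerates misspecification. A lower bound of order $\min(M,\sqrt T)$ shows that the mixing assumption cannot be dropped from the faster rate.

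## 1. Introduction

When a Markov decision problem (MDP) has too many states for dynamic programming, one usually restricts the value function to a low-dimensional family. One would hope that a family containing the optimal value function is enough to find a good policy. For linear families in unregularized MDPs this is false: exponentially many samples can be necessary (Weisz et al., 2021; Wang et al., 2021).

Abbasi-Yadkori, Bartlett, Chen and Malek (2015) proposed a different family, $h=-\log\Psi w$, for the KL control problems of Todorov (2006). Their approach starts from the identity $\lambda_{\pi_h}=\mu_{\pi_h}^\top(Lh-h)$. It says that the average cost of a greedy policy is its Bellman residual averaged under its own stationary distribution. This suggests minimizing $v^\top(Lh-h)$ for a fixed distribution $v$, an objective that they note is not convex. They minimize a convex surrogate instead. Their bound contains the mismatch between $v$ and the distribution of the policy that is returned. In the average cost case it also requires an estimate of the optimal cost. The passive dynamics are known, and the controller chooses the law of the next state.

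We ask whether log-linear value functions suffice on their own, with no $v$ and no estimate of the optimal cost, when the transitions are unknown and partly outside the controller's influence. Such problems no longer have a linear Bellman equation. Our results are as follows. Here $\beta=B+\log(dT/\delta)$, $B$ is the magnitude bound of Section 1.1, and the upper bounds hold with probability $1-\delta$.

| Criterion | Assumptions | Regret |
|---|---|---|
| Total cost (Theorem 1) | $Q^*$ log-linear; the optimal policy terminates in expected time $M$ | $O(d^4M^2\beta^4)$ |
| Average cost (Theorem 2) | a log-linear $Q$ satisfies a Bellman inequality at level $\lambda$; noise at most $\sigma$ | $O(d^3\beta^3+\sigma d^{3/2}\beta\sqrt T)$ against $\lambda$ |
| Average cost (Theorem 3) | $Q^*$ log-linear; the optimal policy mixes in time $M$ | $O(d^6M^2\beta^5)$ |
| Lower bound (Theorem 4) | as in Theorem 3, with $d=B=4$ | $\Omega(\min(M,\sqrt T))$ |

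The termination and mixing assumptions concern the optimal policy only. Other policies may be trapped for a very long time.

The main idea is to choose the weights $v$ differently. Fix $w$, let $r_w$ be its Bellman residual, and let $\mu_w$ be a stationary state-action distribution of its greedy policy. For any $u$ put $\rho_u=\psi^\top u/\psi^\top w$, where $\psi$ is the feature map, and consider
$$F_w(u)=\frac{\mu_w^\top(\rho_u\odot r_w)}{\mu_w^\top\rho_u}.$$
At $u=w$ this is the average cost of the current policy. At the optimal weights $w^*$ it is at most the optimal cost $\lambda^*$. To see this, write $\rho=\rho_{w^*}$, and let $\rho(x)$ be the average of $\rho(x,a)$ under the current policy. Then $r_w(x,a)-\lambda^*=\mathbb E\log(\rho(x')/\rho(x,a))$. Hence $\rho\,(r_w-\lambda^*)\le\mathbb E\rho(x')-\rho(x,a)$, and the right side has mean zero under $\mu_w$.

The sublevel sets of $F_w$ are cut out by half-spaces. So running a suboptimal policy reveals a hyperplane that separates its weights from $w^*$. The polylogarithmic rates need a second fact: if the optimal policy terminates or mixes, the slack in the inequality above pays for the sampling error of this hyperplane.

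**Related work.** Neu and Gómez (2017) obtain polylogarithmic regret for tabular KL control with known passive dynamics and changing costs. Bušić and Meyn (2018) treat known models with an uncontrolled component. For unknown episodic MDPs, Zhao et al. (2025) prove logarithmic regret for classes that are closed under the Bellman operator and have bounded eluder dimension, and Hong et al. (2026) study misspecification in that line of work. Foster et al. (2025) assume that the regularized $Q^*$ is linear, and use resets and a coverage condition. Realizability alone is known to suffice for deterministic systems (Wen and Van Roy, 2013) and for state aggregation (Dong et al., 2019). We know of no published polylogarithmic regret bound for stochastic dynamics and general features whose only representational assumption is realizability of the optimal value function.

We use several existing ideas. Grand-Clément and Petrik (2022) combine entropy regularization with an exponential change of variables to make tabular robust MDPs convex. Cohen et al. (2020) cut an ellipsoid only when it is wide in the observed direction. The normalization in Theorem 3 is a damped form of the iteration of Tyler (1987), which is related to the transform of Forster (2002).

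### 1.1. Notation and Setting

The state space $\mathcal X$ is finite and arbitrarily large. The passive policy $\pi_0(\cdot|x)$ is known, and its support $\mathcal A_x$ has at most $A$ elements. At step $t$ the learner sees $x_t$, chooses a distribution $\pi_t$ on $\mathcal A_{x_t}$, and draws $a_t\sim\pi_t$. It then observes a cost $c_t$ and a state $x_{t+1}$, drawn from an unknown law that depends on $(x_t,a_t)$. Its loss is
$$\ell_t=c_t+\log\frac{\pi_t(a_t)}{\pi_0(a_t|x_t)},$$
whose mean is the expected cost plus the KL divergence. Any other positive weight on the divergence is handled by rescaling the costs.

Features $\psi(x,a)\in\mathbb R^d$, with $d\ge2$ and $\|\psi\|\le1$, can be evaluated at visited states. Their entries may have either sign. Put $\bar\psi(x)=\sum_a\pi_0(a|x)\psi(x,a)$. Wherever the arguments of the logarithms are positive, define
$$Q_w=-\log\psi^\top w,\qquad h_w=-\log\bar\psi^\top w,\qquad \pi_w(a|x)=\pi_0(a|x)\frac{\psi(x,a)^\top w}{\bar\psi(x)^\top w}.$$
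The Bellman operator is $(LQ_w)(x,a)=\mathbb E[c+h_w(x')\mid x,a]$. We fix $B\ge1$ with $|c_t|\le B$ and let
$$\mathcal W=\{w:\ \|w\|\le e^B,\ \ \psi(x,a)^\top w\ge e^{-B}\text{ for all }x\text{ and }a\in\mathcal A_x\}.$$
Thus $|Q_w|\le B$ on $\mathcal W$. The algorithms know $B$, $T$ and $\delta\in(0,1/2]$, but need no other access to $\mathcal W$.

For a fixed $w^*\in\mathcal W$ we write $Q^*,h^*,\pi^*$ for $Q_{w^*},h_{w^*},\pi_{w^*}$, and set
$$D_t^*=c_t+h^*(x_{t+1})-Q^*(x_t,a_t),\qquad Y_t=\log\frac{\pi_t(a_t)}{\pi^*(a_t|x_t)},\qquad k_t=\mathrm{KL}(\pi_t\,\|\,\pi^*(\cdot|x_t)).$$
Since $\log(\pi^*/\pi_0)=h^*-Q^*$,
$$\ell_t=D_t^*+Y_t+h^*(x_t)-h^*(x_{t+1}).\tag{1}$$
When $Q^*$ solves the Bellman equation, we call $R_T=\sum_{t\le T}k_t$ the regret. Sections 2 and 3 relate it to the excess loss.

We write $\|g\|_\Sigma=(g^\top\Sigma g)^{1/2}$. Each $C$ denotes a sufficiently large absolute constant, and $O(\cdot)$ hides absolute constants only. Running times count arithmetic operations on reals.

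## 2. Total Cost Problems

In this section there is an additional terminal state $\bot$. A visit to $\bot$ counts as a step with one action and zero cost. The environment then starts a new episode at any state, which may depend on the history. We set $Q_w=h_w=0$ at $\bot$.

If $LQ^*=Q^*$ on $\mathcal X$, then (1) shows that the expected loss equals $\mathbb ER_T$ plus the expected sum of the optimal values of the starting states, up to an additive $B$.

### 2.1. A Cutting-Plane Procedure

All our algorithms use the procedure in Figure 1. It keeps an ellipsoid $E=\{u:\|u-w\|_{\Sigma^{-1}}\le1\}$ and plays the greedy policy of its center. For $g\neq0$, the operation $\mathrm{Cut}(g)$ is
$$w\leftarrow w-\frac{\Sigma g}{2(d+1)\|g\|_\Sigma},\qquad \Sigma\leftarrow\frac{d^2-1/4}{d^2-1}\left(\Sigma-\frac{2d}{(d+1)(2d-1)}\,\frac{\Sigma gg^\top\Sigma}{\|g\|_\Sigma^2}\right).\tag{2}$$

Given a positive definite matrix $H$, let $\gamma=\frac12e^{-2B}\|H\|^{-1/2}$. A state $x$ is *safe* if $\|w\|_H\le2$ and
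$$\psi(x,a)^\top w\ge\max\{\gamma,\ \|\psi(x,a)\|_\Sigma/(2d)\}\quad\text{for all }a\in\mathcal A_x.\tag{3}$$
The state $\bot$ is always safe.

> **Input:** A matrix $H$ and a test.
> Initialize $w=0$, $\Sigma=4H^{-1}$.
> **for** each step $t$ **do**
> &emsp;**while** $x_t$ is not safe **do**
> &emsp;&emsp;If $\|w\|_H>2$, call $\mathrm{Cut}(Hw)$. Otherwise call $\mathrm{Cut}(-\psi(x_t,a))$ for an $a$ violating (3).
> &emsp;Draw $a_t\sim\pi_w(\cdot|x_t)$ and observe $c_t,x_{t+1}$.
> &emsp;If $x_{t+1}$ is safe, record step $t$ and apply the test. If the test returns $g$, call $\mathrm{Cut}(g)$.
> **end for**
> Every cut erases the records. The procedure *fails* if more than $N=\lceil Cd^2\beta\rceil$ cuts are requested.

*Figure 1. The cutting-plane procedure.*

A *phase* is a maximal run of steps with no cut between them. Every step of a phase except possibly the last is recorded and does not trigger the test. For a recorded step put
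$$D_t=c_t+h_w(x_{t+1})-Q_w(x_t,a_t),\qquad p_t=\frac{\psi(x_t,a_t)}{\psi(x_t,a_t)^\top w},\qquad\bar p_t=\frac{\bar\psi(x_t)}{\bar\psi(x_t)^\top w},$$
with $p_t=\bar p_t=0$ at $\bot$. The tests use the following sum over the current records:
$$g(b)=\sum_t\big[(D_t-b)\,p_t+p_t-\bar p_t\big].\tag{4}$$
The term $p_t-\bar p_t$ has mean zero under $\pi_w$. The other term is, up to sign, the usual semi-gradient of soft Q-learning. Only running sums are stored, and each step or cut takes $O(Ad^2)$ operations.

### 2.2. The Regret Bound

Let $\kappa=CdM^2\beta^3$. The *width test* returns $g(0)$ when $\|g(0)\|_\Sigma\ge2d\kappa$.

**Theorem 1.** *Suppose that some $w^*\in\mathcal W$ satisfies $LQ^*=Q^*$ on $\mathcal X$, and that $\pi^*$ reaches $\bot$ from every state in expected time at most a known $M\ge1$. Run Figure 1 with $H=e^{-2B}I$ and the width test. With probability at least $1-\delta$ it does not fail, and*
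$$R_T=O(d^4M^2\beta^4).$$
*It changes its policy at most $N$ times and uses $O((T+N)Ad^2)$ operations.*

In a finite-horizon problem $M$ can be taken to be the horizon, so realizability is the only assumption beyond boundedness. The proof is in Appendix B.

## 3. Average Cost Problems

There is now no terminal state, and the learner follows a single trajectory. If $LQ^*=Q^*+\lambda^*$, then (1) gives $|\mathbb E\sum_{t\le T}\ell_t-T\lambda^*-\mathbb ER_T|\le2B$. In particular, $\lambda^*$ is the optimal average cost. The algorithms and proofs for this section are in Appendix C.

### 3.1. A Bound without Mixing

The first result needs only a Bellman inequality, and the environment need not be Markov.

**Theorem 2.** *Suppose that there are a fixed $w^*\in\mathcal W$ and a number $\lambda$, both unknown, such that at every step*
$$\mathbb E[D_t^*\mid\text{history up to and including }a_t]\le\lambda.$$
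*Suppose also that $D_t^*$ differs from this conditional mean by at most a known $\sigma\le6B$. Then, with probability at least $1-\delta$, the algorithm in Figure 2 satisfies, for all $n\le T$,*
$$\sum_{t\le n}\ell_t\le n\lambda+O\big(d^3\beta^3+\sigma d^{3/2}\beta\sqrt n\big).$$
*It uses $O((T+N)Ad^2)$ operations.*

The choice $\sigma=6B$ is always valid. The theorem has three consequences.

*Misspecification.* In an MDP with $\mathcal W\neq\emptyset$ we may take $\lambda=\min_{w\in\mathcal W}\max_{x,a}(LQ_w-Q_w)(x,a)$. If some $Q_w$ with $w\in\mathcal W$ is within $\Delta$ of a solution of the Bellman equation in sup norm, this is at most $\lambda^*+2\Delta$. The error is not multiplied by a power of $d$.

*Opponents.* An opponent may select the transition law after seeing $a_t$. The theorem applies whenever the inequality holds for each law available to the opponent.

*Linearly solvable problems.* Let the action be the next state, $\pi_0=P_0$, $c_t=q(x_t)\ge0$ and $\psi(x,a)=e^{-q(x)}\Psi(a,:)^\top$. This is the model of Abbasi-Yadkori et al. (2015). In their notation $D_t^*=(Lh-h)(x_{t+1})$ with $h=-\log\Psi w^*$, so $\sigma=0$. The total loss is then at most
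$$T\min_{h=-\log\Psi w,\ w\in\mathcal W}\ \max_x\,(Lh-h)(x)+O(d^3\beta^3).$$
This needs no sampling distribution, no estimate of the optimal cost and no mixing. It does measure the comparator's residual by its maximum, whereas their bound uses a weighted $\ell_1$ norm.

### 3.2. Polylogarithmic Regret

Let $P^*$ be the state transition matrix under $\pi^*$. We say that $\pi^*$ *mixes in time* $M\ge1$ if there is a distribution $\mu^*$ such that
$$\Big|\sum_{t<n}\big((P^*)^tf(x)-\mu^*(f)\big)\Big|\le M\quad\text{for all }x,\ n,\text{ and }f:\mathcal X\to[0,1].\tag{5}$$
This holds with $M$ equal to twice the usual total variation mixing time. It also allows periodic chains.

**Theorem 3.** *Suppose that some $w^*\in\mathcal W$ satisfies $LQ^*=Q^*+\lambda^*$ for an unknown $\lambda^*$, and that $\pi^*$ mixes in a known time $M$. With probability at least $1-\delta$, the algorithm in Figure 3 satisfies*
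$$R_T=O(d^6M^2\beta^5).$$
*It uses $O((T+N)Ad^2)$ operations.*

Two difficulties separate this from Theorem 1. First, with noisy costs $\lambda^*$ can only be estimated to accuracy of order $T^{-1/2}$. We therefore center the cut at the empirical mean of $D_t$, which cancels the leading noise term. Second, no terminal state fixes the scale of $w^*$. A poor normalization could make the cuts exponentially weak on the states that matter, so we learn a normalization from the trajectory.

### 3.3. A Lower Bound

**Theorem 4.** *Suppose $\min(M,\sqrt T)\ge64$. For every algorithm there is a problem with noisy costs that satisfies the assumptions of Theorem 3 with $d=B=4$, and on which*
$$\mathbb ER_T\ge\frac{\min(M,\sqrt T)}{3072}-8.$$

So the $\sqrt T$ in Theorem 2 is unavoidable in general, and so is a polynomial dependence on $M$ in Theorem 3.

## 4. Conclusions

Log-linear value functions were introduced to exploit a linear Bellman equation. They remain tractable after that linearity is lost, because each trajectory supplies a linear inequality on the optimal weights. Theorems 1 and 3 require exact realizability and a known $M$, and we have not optimized their exponents. Adapting to an unknown $M$ and avoiding the enumeration of actions are left open.

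## A. Properties of the Cutting-Plane Procedure

When $H=e^{-2B}I$, put $u^*=w^*$. For the matrix $H$ constructed in Figure 3, put $u^*=w^*/\|w^*\|_H$. In the average cost setting this rescaling changes neither $\pi^*$ nor $D_t^*$. In both cases $\|u^*\|_H\le1$ and $\psi^\top u^*\ge2\gamma$, and the eigenvalues of $H$ lie between $e^{-O(\beta)}$ and $e^{O(\beta)}$ (see Lemma 10).

At safe states define
$$\rho(x,a)=\frac{\psi(x,a)^\top u^*}{\psi(x,a)^\top w},\qquad\rho(x)=\frac{\bar\psi(x)^\top u^*}{\bar\psi(x)^\top w},$$
with both equal to $1$ at $\bot$. Set $\rho(x)=0$ at unsafe states. These functions are fixed within a phase. At safe states,
$$\frac{\rho(x,a)}{\rho(x)}=\frac{\pi^*(a|x)}{\pi_w(a|x)}.\tag{6}$$
Write $\rho_t=\rho(x_t,a_t)$ and $\rho_t'=\rho(x_{t+1})$. A vector $g$ returned by a test is *sound* if
$$g^\top(u^*-w)+1\le\|g\|_\Sigma/(2d).$$

**Lemma 5.** *Suppose that the tests return nonzero vectors $g(b)$ with $|b|=O(\beta)$.*

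1. *At safe states, $Q_w$, $h_w$ and $\log\rho$ are $O(\beta)$ in absolute value. Hence so are $D_t,\ell_t,Y_t$ and $k_t$.*
2. *As long as all returned vectors are sound, $u^*\in E$ and the procedure does not fail.*
3. *If $u^*\in E$, then $\rho\le3d$.*

*Proof.* At a safe state $\gamma\le\psi^\top w\le2\|H^{-1}\|^{1/2}$. This gives the first claim, and also $\|g(b)\|\le e^{O(\beta)}$.

The update (2) is the standard ellipsoid update for a cut of depth $-1/(2d)$ (Bland et al., 1981). The new ellipsoid contains $\{u\in E:g^\top(u-w)\le\|g\|_\Sigma/(2d)\}$. The ratio of the volumes is
$$\frac{d+1/2}{d+1}\Big(1+\frac{3/4}{d^2-1}\Big)^{(d-1)/2}\le e^{-1/(8(d+1))}.$$
Let $\mathcal B$ be a Euclidean ball about $u^*$ of radius $e^{-O(\beta)}$. Choose the radius small enough that every $u\in\mathcal B$ satisfies $\|u\|_H\le2$, $\psi^\top u\ge\gamma$ and $|g(b)^\top(u-u^*)|\le1$. The initial ellipsoid contains $\mathcal B$, and each kind of cut retains it:

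- A sound cut does so by definition.
- If $\|w\|_H>2$, then $(Hw)^\top(u-w)<0$ on $\mathcal B$.
- If $\psi$ violates (3), then $-\psi^\top(u-w)\le\psi^\top w-\gamma\le\|\psi\|_\Sigma/(2d)$ on $\mathcal B$.

The initial ellipsoid has at most $e^{O(d\beta)}$ times the volume of $\mathcal B$, so fewer than $N$ such cuts are possible.

Finally, $u^*\in E$ and (3) give $\psi^\top u^*\le\psi^\top w+\|\psi\|_\Sigma\le(1+2d)\psi^\top w$. ∎

**Concentration.** Let $Z_t$ be martingale differences, and let $\eta>0$ be fixed at the start of the sum. With probability at least $1-e^{-2\beta}$, all partial sums satisfy
$$\sum Z_t\le\eta\sum v_t+2\beta/\eta\tag{7}$$
in either of two cases:

- (Hoeffding) $v_t$ is predictable and $Z_t^2\le v_t$.
- (Freedman, 1975) $v_t$ is the conditional variance and $\eta|Z_t|\le1$.

In particular, if $|Z_t|\le\sigma$, a sum of fixed length $n$ is at most $\sigma\sqrt{8n\beta}$ with the same probability.

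Each use of (7) below has a starting time at most $T$, and possibly a fixed length at most $T$. For a sum within a phase, we set the summands to zero after the phase ends. We also set them to zero unless a phase with $u^*\in E$ starts at that time. The recorded steps form a prefix of the phase, so the bound on all partial sums covers them. There are fewer than $50T^2$ uses, and $e^{-2\beta}\le\delta/(50T^2)$. From now on we work on the event, of probability at least $1-\delta$, that all of them hold.

For a prefix of the recorded steps of a phase, define
$$K=\sum k_t,\qquad S=\sum\big(\sqrt{\rho_t'}-\sqrt{\rho_t}\big)^2,\qquad\Lambda=\sum(D_t-D_t^*).$$

**Lemma 6.** *On every time interval, $\sum Y_t\ge\frac12\sum k_t-O(\beta^2)$. In a phase with $u^*\in E$, every prefix of the recorded steps satisfies $\Lambda\ge K/2-O(\beta^2)$ and, for every $b$,*
$$g(b)^\top(u^*-w)\le\sum\rho_t(D_t^*-b)-\sum(D_t-b)-S+3d.\tag{8}$$

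*Proof.* Given the past, $\mathbb EY_t=k_t$ and $\mathbb Ee^{-Y_t}=1$. The inequality $y^2\le(2+|y|)(e^{-y}-1+y)$ then gives $\mathbb EY_t^2=O(\beta)k_t$. Apply (7) to $k_t-Y_t$, with $\eta$ a small multiple of $1/\beta$, to get the first claim.

The definitions give $D_t=D_t^*+\log(\rho_t'/\rho_t)$. By (6),
$$\log(\rho_t'/\rho_t)=Y_t+\log\rho(x_{t+1})-\log\rho(x_t).$$
Summing proves the bound on $\Lambda$.

By (4),
$$g(b)^\top(u^*-w)=\sum\big[(\rho_t-1)(D_t-b)+\rho_t-\rho(x_t)\big].$$
Steps at $\bot$ contribute zero to both sides. Since $\log r\le2(\sqrt r-1)$,
$$\rho_t\log(\rho_t'/\rho_t)\le\rho_t'-\rho_t-\big(\sqrt{\rho_t'}-\sqrt{\rho_t}\big)^2.$$
Substituting gives (8), because $\sum(\rho(x_{t+1})-\rho(x_t))$ telescopes to at most $3d$. ∎

## B. Proofs of Section 2

The noise in a cut depends on how far $\rho_t$ is from a constant. The next lemma bounds this distance by $S$ and $K$, which are the negative terms supplied by Lemma 6. Its hypothesis concerns $\pi^*$, although the data come from $\pi_w$. It applies to both cost criteria.

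**Lemma 7.** *Consider a phase with $u^*\in E$, and let $m\in[0,3d]$ be determined at its start. Suppose that, from every state, $\pi^*$ reaches each of the sets $\{x:\rho(x)\le m\}$ and $\{x:\rho(x)\ge m\}$ in expected time at most $4M$. Then every prefix of the recorded steps satisfies*
$$V:=\sum(\sqrt{\rho_t}-\sqrt m)^2=O\big(M^2(S+mK+d\beta)\big).$$

*Proof.* Fix a sign, and put $\chi(r)=(\pm(\sqrt r-\sqrt m))_+$ and $G=\chi^2$. It suffices to bound $\sum G_t$ for each sign, where $G_t=G(\rho_t)\le3d$.

Let $\tau(x)$ be the expected time for $\pi^*$ to reach $\{x:G(\rho(x))=0\}$. For $x\neq\bot$ let $\tau(x,a)=1+\mathbb E[\tau(x')\mid x,a]$. Both are at most $\bar M=5M$. Put $\Phi(x)=G(\rho(x))\tau(x)$. At a safe nonterminal state,
$$\Phi(x)=G(\rho(x))\sum_a\pi^*(a|x)\tau(x,a).\tag{9}$$
Off the target set this is the recursion for $\tau$, and on it both sides vanish. Now decompose
$$\begin{aligned}G_t={}&\big[G_t\tau(x_t,a_t)-\Phi(x_t)\big]+\big[\Phi(x_t)-\Phi(x_{t+1})\big]\\&+\big[G(\rho_t')-G_t\big]\tau(x_{t+1})+G_t\big[\tau(x_{t+1})-\mathbb E(\tau(x_{t+1})\mid x_t,a_t)\big].\end{aligned}$$
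At $\bot$ we use the lemma only with $m=1$. There $G_t=0$, and the first and last terms are read as zero.

*Second term.* It telescopes to at most $3d\bar M$.

*Third term.* Let $\Delta_t=|\sqrt{\rho_t'}-\sqrt{\rho_t}|$. The term is at most
$$\bar M\big(2\chi(\rho_t)\Delta_t+\Delta_t^2\big)\le G_t/8+9\bar M^2\Delta_t^2.$$

*Fourth term.* Given $(x_t,a_t)$ it has mean zero, and its square is at most $3d\bar M^2G_t$. By (7), its sum is at most $\frac18\sum G_t+O(dM^2\beta)$.

*First term.* Let $x=x_t$, let $\bar G_t$ be the mean of $G_t$ over $a_t$, and let $r_a=\pi^*(a|x)/\pi_w(a|x)$. By (9), the conditional mean of the term is
$$\sum_a\pi_w(a|x)\big[G(\rho(x,a))-r_aG(\rho(x))\big]\tau(x,a).$$
By (6),
$$\sqrt{r_a}\,\chi(\rho(x))=\big(\pm(\sqrt{\rho(x,a)}-\sqrt{mr_a})\big)_+,$$
which differs from $\chi(\rho(x,a))$ by at most $\sqrt m\,|\sqrt{r_a}-1|$. So the bracket is at most $2\chi(\rho(x,a))\sqrt m\,|\sqrt{r_a}-1|$. Also $\sum_a\pi_w(a|x)(\sqrt{r_a}-1)^2\le k_t$, since $(\sqrt r-1)^2\le r-1-\log r$. The conditional mean is therefore at most $\bar G_t/8+8\bar M^2mk_t$.

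The random part $G_t\tau(x_t,a_t)$ lies in $[0,3d\bar M]$, and its conditional second moment is at most $3d\bar M^2\bar G_t$. By (7), its deviations from its mean sum to at most $\frac18\sum\bar G_t+O(dM^2\beta)$. Applying (7) to $\bar G_t-G_t$ gives $\sum\bar G_t\le2\sum G_t+O(d\beta)$. Hence the first terms sum to at most $\frac12\sum G_t+O(M^2(mK+d\beta))$.

Adding the four bounds gives $\sum G_t\le\frac34\sum G_t+O(M^2(S+mK+d\beta))$. ∎

*Proof of Theorem 1.* Consider a prefix of the recorded steps of a phase with $u^*\in E$. By Lemma 6,
$$g(0)^\top(u^*-w)\le\sum(\rho_t-1)D_t^*-K/2-S+O(d+\beta^2).$$
The summands are martingale differences, because $D_t^*$ has conditional mean zero away from $\bot$ and $\rho_t=1$ at $\bot$. Since $|D_t^*|\le3B$ and $\rho_t\le3d$, their squares are at most $108dB^2(\sqrt{\rho_t}-1)^2$.

Lemma 7 applies with $m=1$, since both target sets contain $\bot$. Use (7) with $\eta$ a small multiple of $1/(dM^2B^2)$ to get
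$$\sum(\rho_t-1)D_t^*\le\tfrac14(S+K+d\beta)+O(dM^2B^2\beta).$$
By the choice of $\kappa$,
$$g(0)^\top(u^*-w)\le\kappa-1-K/4.\tag{10}$$
Every vector returned by the width test is therefore sound. By induction over the phases and Lemma 5, $u^*$ stays in $E$ and the procedure does not fail.

If the test is not triggered, then $|g(0)^\top(u^*-w)|\le\|g(0)\|_\Sigma<2d\kappa$, and (10) gives $K\le4(2d+1)\kappa$. This covers every step of a phase but the last, which adds $O(\beta)$. There are at most $N+1$ phases, so $R_T=O(Nd\kappa)=O(d^4M^2\beta^4)$. ∎

## C. Algorithms and Proofs of Section 3

Let $\xi_t$ be $D_t^*$ minus its conditional mean given the history up to and including $a_t$. Thus $|\xi_t|\le\sigma$.

### C.1. Searching for the Optimal Cost

The *level test* with parameters $(b,\epsilon)$ returns $g(b)$ when
$$\sum(D_t-b)\ge\kappa_\epsilon:=6d\sigma^2\beta/\epsilon+3d+1.$$
The returned vector is nonzero, because the left side equals $g(b)^\top w$. Put $\Gamma(\epsilon)=Cd^3\beta^2(1+\sigma^2/\epsilon)$.

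**Lemma 8.** *Let $|b|=O(\beta)$. If $b\ge\lambda+\epsilon$ and $u^*\in E$, then any vector returned by the level test is sound. Whether or not $b\ge\lambda+\epsilon$, a run of Figure 1 with this test satisfies $\sum(\ell_t-b)\le\Gamma(\epsilon)$ at all times up to its end or failure.*

*Proof.* We have $(\rho_t\xi_t)^2\le3d\sigma^2\rho_t$. By (7) with $\eta=\epsilon/(3d\sigma^2)$,
$$\sum\rho_t\xi_t\le\epsilon\sum\rho_t+6d\sigma^2\beta/\epsilon.$$
This is trivial if $\sigma=0$. When $b\ge\lambda+\epsilon$, it follows that $\sum\rho_t(D_t^*-b)\le6d\sigma^2\beta/\epsilon$. If the test is triggered, (8) gives $g(b)^\top(u^*-w)\le-1$.

For the second claim, $\ell_t=D_t+h_w(x_t)-h_w(x_{t+1})$ on recorded steps. Each phase therefore contributes at most $\kappa_\epsilon+O(\beta)$ to $\sum(\ell_t-b)$, and there are at most $N+1$ phases. ∎

> **Input:** Noise bound $\sigma$.
> Initialize $b_0=-3B$ and $s=6B$.
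> **repeat**
> &emsp;From the current state, run a fresh copy of Figure 1 with $H=e^{-2B}I$ and the level test $(b_0+2s,\,s)$, for $n_s=\lceil\Gamma(s)/s\rceil$ steps or until it fails.
> &emsp;If the run was completed, set $s\leftarrow s/2$.
> &emsp;If it failed, set $b_0\leftarrow b_0+s$ and then $s\leftarrow\min(2s,6B)$. After a failure at $s=6B$, play $\pi_0$ for the remaining steps.

*Figure 2. Average cost control without mixing.*

*Proof of Theorem 2.* Since $|D_t^*|\le3B$, we may assume $|\lambda|\le3B$. Let $\Delta=\lambda-b_0$, which starts in $[0,6B]$ and never increases. By Lemmas 5 and 8, a run at scale $s$ can fail only if $\Delta>s$. Hence $\Delta$ stays nonnegative, all levels are $O(B)$ in absolute value, and no run at scale $6B$ fails.

Call $\sum(\ell_t-\lambda)$ over a run its *excess*. By Lemma 8 and $\Gamma(s)\le sn_s$, the excess at scale $s$ is at most

- $(3s-\Delta)n_s$ for a completed run,
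- $2sn_s$ for a failed run,
- $3sn_s$ for an unfinished run.

Match each failure at scale $s$ with the latest earlier completed run at scale $2s$. Returning to scale $s$ after a failure requires a new completed run at scale $2s$, so the matching is injective. At each scale at most one completed run is left unmatched.

Since $n_s\le4n_{2s}$, a matched pair has excess at most $(14s-\Delta)n_{2s}$, where $\Delta$ is taken at the start of the failed run. This is nonpositive unless $\Delta<14s$. Each failure at scale $s$ lowers $\Delta$ by $s$, so at most $14$ pairs per scale have positive excess.

Let $\mathcal S$ be the set of scales with a run completed by time $n$. An unfinished run has scale $6B$, or half of a scale in $\mathcal S$. Since $sn_s\le2\Gamma(s)$, the total excess is
$$O\Big(\Gamma(6B)+\sum_{s\in\mathcal S}\Gamma(s)\Big).$$
Every $s\in\mathcal S$ has $\Gamma(s)/s\le n$. Hence $|\mathcal S|=O(\beta)$ and $d^3\beta^2\sigma^2/s=O(\sigma d^{3/2}\beta\sqrt n)$. Summing the geometric series proves the bound.

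Finally, $n_s\ge N$, and failures outnumber completed runs by at most one. So there are $O(T+N)$ cuts in total. ∎

### C.2. The Algorithm for a Mixing Optimal Policy

Take $\sigma=6B$, $\theta=1/(4d)$ and $\epsilon=c/(dM)^2$, for a sufficiently small absolute constant $c$. Set
$$J_0=\lceil10dB\rceil,\qquad n_1=\lceil Cd^4\beta^5/\epsilon^2\rceil,\qquad n_0=\lceil Cd\beta^3/\epsilon^2\rceil,\qquad\kappa=CdM^2\beta^3.$$

> **Input:** Mixing time $M$.
> **Warm-up.** Run Figure 2 for $J_0n_1$ steps, divided into batches $0,\dots,J_0-1$ of length $n_1$. Let $b$ be the average loss plus $2\epsilon$. Starting from $H_0=I$, compute
> $$H_{j+1}=\frac1{1+\theta}\Big(H_j+\frac1{n_1}\sum_{t\in\text{batch }j}\frac{\bar\psi(x_t)\bar\psi(x_t)^\top}{\|\bar\psi(x_t)\|^2_{H_j^{-1}}}\Big)$$
> up to the first index $J$ with $\operatorname{tr}H_J>d+e^{4B}$. Put $H=\sum_{j\le J}H_j$.
> **Main stage.** Run Figure 1 with this $H$ and the following test.
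> &emsp;Apply the level test $(b,\epsilon)$.
> &emsp;If it returns nothing and there are $n\ge n_0$ records, let $\bar D=\frac1n\sum D_t$. Return $g(\bar D)$ if $\|g(\bar D)\|_\Sigma\ge2d\kappa$.

*Figure 3. Average cost control when the optimal policy mixes.*

The analysis uses two more lemmas. The first transfers the mixing of $\pi^*$ to any stretch of the trajectory with small regret.

**Lemma 9.** *Under (5), $\pi^*$ reaches any set $U$ with $\mu^*(U)>0$ in expected time at most $2M/\mu^*(U)$. On an interval of $n$ steps, for a function $f:\mathcal X\to[0,1]$ determined at its start,*
$$\Big|\frac1n\sum f(x_t)-\mu^*(f)\Big|=O\bigg(M\sqrt{\frac{\beta+\sum k_t}{n}}\bigg).$$

*Proof.* A limit point of the Cesàro averages of the sums in (5) is a function $v$ with $|v|\le M$ and $f-\mu^*(f)=v-P^*v$. For $f=\mathbf 1_U$, optional stopping at the hitting time of $U$ gives the first claim.

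Let $\mathbb E_t$ condition on the history before $a_t$ is drawn. Then
$$f(x_t)-\mu^*(f)=[v(x_t)-v(x_{t+1})]+[v(x_{t+1})-\mathbb E_tv(x_{t+1})]+[\mathbb E_tv(x_{t+1})-P^*v(x_t)].$$
The first bracket telescopes. The second sums to $O(M\sqrt{n\beta})$ in absolute value, by (7). The third is at most $M\sqrt{2k_t}$ in absolute value, by Pinsker's inequality. Cauchy–Schwarz completes the proof. ∎

We choose $c$ so that the error in Lemma 9 is at most $\theta/4$ whenever $\beta+\sum k_t\le9\epsilon n$. Define
$$f_j(x)=\frac{(\bar\psi(x)^\top w^*)^2}{\|\bar\psi(x)\|^2_{H_j^{-1}}\,\|w^*\|^2_{H_j}}\in[0,1].$$
This function is determined at the start of batch $j$.

**Lemma 10.** *We have $J\le J_0$ and $I\preceq H\preceq e^{O(\beta)}I$. There is an index $i<J$ such that $f_i$ has average at least $\theta$ on batch $i$, and such that throughout the main stage*
$$\rho(x)\ge\frac{f_i(x)}{\sqrt{8(J+1)}}\quad\text{at every safe state }x.$$

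*Proof.* Conjugated by $H_j^{-1/2}$, the matrix added to $H_j$ is positive semidefinite with trace one. Hence $H_{j+1}\preceq2H_j$ and
$$\det H_{j+1}\ge2(1+\theta)^{-d}\det H_j\ge1.5\det H_j.$$
So $\operatorname{tr}H_j\ge d\,(1.5)^{j/d}$, which gives $J\le J_0$. Also $\operatorname{tr}H_j\le2(d+e^{4B})$ for $j\le J$, which gives the bounds on $H$.

The matrix $H_J$ is $(1+\theta)^{-J}I$ plus a nonnegative combination of matrices $\bar\psi\bar\psi^\top$. Since $(\bar\psi^\top w^*)^2\ge e^{-2B}\|\bar\psi\|^2$,
$$\|w^*\|_{H_J}^2\ge e^{-2B}(\operatorname{tr}H_J-d)>e^{2B}\ge\|w^*\|^2_{H_0}.$$
Thus $\max_{j\le J}\|w^*\|_{H_j}$ is attained at some index $i+1\ge1$. If $\bar f_i$ is the average of $f_i$ on batch $i$, then
$$1\le\frac{\|w^*\|^2_{H_{i+1}}}{\|w^*\|^2_{H_i}}=\frac{1+\bar f_i}{1+\theta},$$
so $\bar f_i\ge\theta$.

Moreover $\|w^*\|_H^2\le2(J+1)\|w^*\|^2_{H_i}$. At a safe state $\|w\|_{H_i}\le2$, so $\bar\psi(x)^\top w\le2\|\bar\psi(x)\|_{H_i^{-1}}$. Together these give $\rho(x)\ge\sqrt{f_i(x)/(8(J+1))}$, and $\sqrt{f_i}\ge f_i$. ∎

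*Proof of Theorem 3.* Here $D_t^*=\lambda^*+\xi_t$.

*The warm-up.* Combine Theorem 2, identity (1), the bound $|\sum\xi_t|\le\sigma\sqrt{8n\beta}$ and the first claim of Lemma 6. Over the warm-up, both $\beta+\sum k_t$ and $|\sum(\ell_t-\lambda^*)|$ are at most
$$O\big(d^3\beta^3+d^{3/2}\beta^2\sqrt{J_0n_1}\big)\le\epsilon n_1=O(d^6M^2\beta^5).$$
This proves the regret bound if time $T$ falls within the warm-up. Otherwise it gives $\lambda^*+\epsilon\le b\le\lambda^*+3\epsilon$. By Lemma 9, applied to each batch, and Lemma 10, it also gives $\mu^*(f_i)\ge3\theta/4$.

*The level test.* Consider a phase of the main stage with $u^*\in E$. Vectors returned by the level test are sound by Lemma 8. Take a prefix of $n$ recorded steps after which the level test returns nothing. Then
$$\Lambda=\sum(D_t-\lambda^*)-\sum\xi_t\le\kappa_\epsilon+3\epsilon n+\sigma\sqrt{8n\beta}\le4\epsilon n+O(d\beta^3/\epsilon).$$
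By Lemma 6, $K\le8\epsilon n+O(d\beta^3/\epsilon)$. If $n<n_0$, this gives
$$K=O(d^3M^2\beta^3).\tag{11}$$
Suppose from now on that $n\ge n_0$. Then $K+\beta\le9\epsilon n$.

*A lower bound on $\bar\rho=\frac1n\sum\rho_t$.* By Lemma 9, $f_i$ has average at least $\theta/2$ on the prefix. By Lemma 10,
$$\sum\rho(x_t)\ge\frac{n\theta}{2\sqrt{8(J+1)}}.$$
By (6), $\rho_t\in[0,3d]$ has conditional mean $\rho(x_t)$, so (7) gives $\sum\rho_t\ge\frac12\sum\rho(x_t)-O(d\beta)$. As $n\ge n_0$,
$$1/\bar\rho=O(d^{3/2}\beta^{1/2}).\tag{12}$$

*The variance of $\rho_t$.* Let $m$ be a median of $\rho(x)$ under $\mu^*$. By Lemma 9, the hypothesis of Lemma 7 holds. Averaging $m\le2\rho_t+2(\sqrt{\rho_t}-\sqrt m)^2$ gives $m\le2\bar\rho+2V/n$, so $mK\le2\bar\rho K+18\epsilon V$. For small $c$, the last term is absorbed into the left side of the bound in Lemma 7. Thus
$$\sum(\rho_t-m)^2\le12dV=O\big(dM^2(S+\bar\rho K+d\beta)\big).\tag{13}$$

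*The centered cut.* We have $\bar D=\lambda^*+(\sum\xi_t+\Lambda)/n$. So (8) becomes
$$g(\bar D)^\top(u^*-w)\le\sum(\rho_t-m)\xi_t-(\bar\rho-m)\sum\xi_t-\bar\rho\Lambda-S+3d.$$
Each of the first two terms is at most $\eta\sigma^2\sum(\rho_t-m)^2+2\beta/\eta$. For the first, this is (7). For the second, use $n(\bar\rho-m)^2\le\sum(\rho_t-m)^2$ and $|\sum\xi_t|\le\sigma\sqrt{8n\beta}$.

Take $\eta$ to be a small multiple of $1/(dM^2\sigma^2)$. By (13), the two terms together are at most $\frac14(S+\bar\rho K+d\beta)+O(dM^2\beta^3)$. Lemma 6 and $\bar\rho\le3d$ give $\bar\rho\Lambda\ge\bar\rho K/2-O(d\beta^2)$. Therefore
$$g(\bar D)^\top(u^*-w)\le\kappa-1-\bar\rho K/4.\tag{14}$$
So all returned vectors are sound. By induction and Lemma 5, $u^*$ stays in $E$ and the main stage does not fail.

If neither test is triggered, the left side of (14) exceeds $-2d\kappa$. By (12),
$$K=O(d\kappa/\bar\rho)=O(d^{7/2}M^2\beta^{7/2}).$$
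This bound or (11) covers every step of a phase but the last, which adds $O(\beta)$. The at most $N+1$ phases contribute $O(d^{11/2}M^2\beta^{9/2})$. Adding the warm-up proves the regret bound. The matrix inversions cost $O(d^3)$ per batch, which is within the stated running time. ∎

### C.3. The Lower Bound

*Proof of Theorem 4.* Let $p=1/\min(M,\sqrt T)\le1/64$. There are two states, and the action is the next state. The passive policy $P_0$ switches state with probability $p$. The features are the indicators of the four state-action pairs. Costs are Bernoulli, with mean $q=1/2$ in the good state and $q=1/2+16p$ in the bad state. We use two problems, which differ in which state is good.

We first check the assumptions. Let $z$ be the Perron vector of $\operatorname{diag}(e^{-q})P_0$, with eigenvalue $e^{-\lambda^*}$ and $z(\text{good})=1$. The row sums and the larger diagonal entry give
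$$1/2\le\lambda^*\le1/2-\log(1-p)\le1/2+2p.$$
Using $\lambda^*\ge1/2$ in the two eigenvector equations gives $z(\text{bad})\le1$ and $(e^{16p}-1+p)\,z(\text{bad})\ge p$. Hence $z(\text{bad})\in[1/33,1]$.

The function $Q^*(x,a)=q(x)-\lambda^*-\log z(a)$ solves the Bellman equation, and its weights lie in $\mathcal W$ for $B=4$. Under $\pi^*$, the switching probability is in $[p,33p]$ at the bad state and at most $p$ at the good state. The second eigenvalue of $P^*$ is therefore in $[0,1-p]$, and (5) holds with $1/p\le M$.

Now let $n=\lfloor1/(12(16p)^2)\rfloor$, so that $1\le n\le T$. Each step contributes at most $6(16p)^2$ to the KL divergence between the laws of the history in the two problems. By Pinsker's inequality, these laws are within total variation $1/2$ up to time $n$. In one of the problems, the learner therefore spends at least $n/4$ of these steps in the bad state in expectation.

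The expected control cost is nonnegative, so in that problem
$$\mathbb E\sum_{t\le n}\ell_t-n\lambda^*\ge4pn-2pn\ge\frac1{3072p}.$$
By (1), $\mathbb ER_T\ge\mathbb ER_n\ge1/(3072p)-8$. ∎
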